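\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rd}{\mathbb{R}^{d}}
\newcommand{\Rdd}{\mathbb{R}^{2d}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lref}{\lambda_{\mathrm{ref}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\title{Sharp Regularity for the Semigroup of the Bouncy Particle Sampler with Non-Lipschitz Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

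\begin{document}
\maketitle

\begin{abstract}
We study how much smoothness survives under the Markov semigroup $P_t$ of the Bouncy Particle Sampler when the gradient of the potential is not Lipschitz. For speed-preserving refreshments and any locally bounded measurable gradient, we prove that $P_t$ maps $C_c^\infty$ into the Sobolev space $W^{s,r}$ whenever $2\le r<\infty$ and $s<1/r$. In every dimension $d\ge2$, we construct a product target for which this fails for all $s>1/r$, although the gradient is H\"older continuous of every order below one. Without refreshments, we also find the worst modulus of continuity of $P_tf$ for $\beta$-H\"older gradients, to leading order in the exponent. It is worse than every H\"older modulus and is attained by a log-concave target. As an application, the dependence of $P_tf\in L^2$ on the gradient is H\"older continuous of every order below $1/2$, and in general of no order above $1/2$.
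\end{abstract}

\section{Introduction}

The Bouncy Particle Sampler (BPS) \cite{PdW,BVD} is a Markov chain Monte Carlo method built from a Piecewise-deterministic Markov process (PDMP) \cite{Davis}. To sample from a density proportional to $e^{-U}$, a particle moves along straight lines and is reflected at random times in the level sets of $U$. Since no differential equation involving $\nabla U$ has to be solved, the method also applies to the non-smooth potentials which arise from sparsity priors \cite{GSS}.

Many questions about such a sampler lead to the smoothness of $P_tf$, where $P_t$ is the Markov semigroup and $f$ is a test function. Smoothness is used to identify cores of the generator, and it controls the weak error of approximations \cite{BBD}. Durmus, Guillin and Monmarch\'e \cite{DGM} showed that PDMPs with differentiable characteristics preserve $C_c^1$, under a compactness condition. Bally, Goreac and Rabiet \cite{BGR} propagated higher derivatives for smooth coefficients. The core theorems in \cite{DB,MN} pass through regularized processes.

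Holderrieth \cite{Hol} proposed a shorter route. His Gr\"onwall-Jacobi inequality bounds the derivative of a path with given jump times, provided the jumps do not increase distances. From it, \cite[Lemma 5.1]{Hol} concludes that $P_tf\in C^1$ for $f\in C_c^1$. The resulting core theorem is then applied to all processes whose jumps act orthogonally on the velocity, including the BPS. However, the jump times depend on the starting point and the reflections depend on the position, and the lemma fails in this generality (Example~\ref{ex:reflection}). This does not refute the core property. It does raise the question of how much regularity follows from orthogonality of the jumps alone.

This work answers the question in the Sobolev spaces $W^{s,r}$ with $r\ge2$, up to the endpoint. Orthogonality yields a Gr\"onwall inequality in $H^s$ for every $s<1/2$. For the BPS with speed-preserving refreshments, it follows that
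\[
P_tf\in W^{s,r}(\Rdd)\qquad\text{for } f\in C_c^\infty(\Rdd),\quad 2\le r<\infty,\quad s<1/r,
\]
as soon as $\nabla U$ is measurable and locally bounded. Our main result, Theorem~\ref{thm:main}, shows that $1/r$ cannot be increased in any dimension $d\ge2$, even if $\nabla U$ is H\"older continuous of every order below one. H\"older gradients thus have the same threshold as measurable ones.

Without refreshments we can say more. The space $H^{1/2}$ itself need not be preserved. A locally Lipschitz gradient makes $P_tf$ Lipschitz. For $\beta$-H\"older gradients with $0<\beta<1$ and $d\ge2$, the worst modulus of continuity of $P_tf$ is
\[
\exp\Bigl(-\Bigl(\frac{1+\beta}{\log(1/\beta)}+o(1)\Bigr)\log\log\frac1\delta\cdot\log\log\log\frac1\delta\Bigr),
\]
and it occurs for the convex potential $\sum_i|q_i|^{1+\beta}/(1+\beta)$.

The positive result uses an idea from kinetic theory: free transport transfers regularity from the velocity to the position \cite{GLPS,Bou,ASR}. Our Lemma~\ref{lem:transport} is a variant of those estimates, proved by the Fourier method of Bouchut and Desvillettes \cite{BD}. Its role here is to close an iteration although the bounces are rough in the position and do not average the velocity. The negative results may be compared with the loss of all Sobolev regularity under non-Lipschitz flows \cite{ACM}, but they come from a different mechanism, a cascade of bounces. We know of no earlier sharp regularity result for the BPS with a non-Lipschitz gradient.

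Section~\ref{sec:def} introduces the processes and Section~\ref{sec:gronwall} proves the Gr\"onwall inequality. Section~\ref{sec:bounces} describes how bounces amplify a small velocity component. We use this in Section~\ref{sec:main} for the main theorem and in Section~\ref{sec:modulus} for the modulus of continuity. Section~\ref{sec:app} contains applications to inexact gradients and to Gaussian refreshments.

\section{Isometric refreshment processes}
\label{sec:def}

We use a measurable version of the isometric refreshment processes of \cite{Hol}. A state $z=(q,p)\in\Rdd$ consists of a position and a velocity. Between jumps it follows the free flow $\varphi_t(q,p)=(q+tp,p)$. Let $(S,\mathcal S,\Xi)$ be a probability space. Let $\lambda^\sigma(z)\ge0$ and the orthogonal matrix $O^\sigma(q)$ be measurable in $(\sigma,z)\in S\times\Rdd$. The process $Z_t$ jumps from $(q,p)$ to $(q,O^\sigma(q)p)$ with intensity $\lambda^\sigma(q,p)\,\Xi(d\sigma)$, and $P_tf(z)=\mathbb E_z[f(Z_t)]$.

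\begin{assumption}
\label{ass}
On every compact subset of $\Rdd$, the intensity $\lambda^\sigma(q,p)$ is bounded and Lipschitz in $p$, uniformly in $\sigma$ and $q$.
\end{assumption}

No continuity in $q$ is required. For $\nu\in\Rd\setminus\{0\}$, let $\cR_\nu p=p-2\langle\nu,p\rangle\nu/|\nu|^2$, and put $\cR_0=I$.

\begin{definition}[BPS]
\label{def:bps}
Let $G:\Rd\to\Rd$ be Borel and locally bounded, and let $\lref\ge0$. The BPS with field $G$ has two kinds of jumps. \emph{Bounces} $p\mapsto\cR_{G(q)}p$ have intensity $\lambda(q,p)=\langle G(q),p\rangle_+$. \emph{Refreshments} have intensity $\lref$ and replace $p$ by a uniformly distributed vector of the same length. The BPS for a potential $U$ is the case $G=\nabla U$.
\end{definition}

A refreshment applies a Haar-distributed orthogonal matrix, so the BPS belongs to the class above and satisfies Assumption~\ref{ass}. We will use the inequality
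\begin{equation}
\label{eq:reflection}
|\nu|\,\|\cR_\nu-\cR_{\nu'}\|\le2|\nu-\nu'|.
\end{equation}
It is clear if one of the vectors vanishes. Otherwise $\|\cR_\nu-\cR_{\nu'}\|=2\sin\angle(\nu,\nu')$, so the left-hand side equals $2\dist(\nu,\R\nu')$.

The speed $|p|$ is conserved. A path which meets a compact set $K$ during $[0,t]$ therefore stays in a compact set $K'$, depending only on $K$ and $t$, throughout $[0,t]$. In particular there is no explosion. If $f$ is supported in $K$, then $P_tf$ is supported in $K'$ and depends only on the coefficients on $K'$. For such $f$ we may multiply the intensities by a smooth cutoff and assume that
\begin{equation}
\label{eq:Lambda}
\sup_{\sigma,q}\bigl(\|\lambda^\sigma(q,\cdot)\|_\infty+\|\nabla_p\lambda^\sigma(q,\cdot)\|_\infty\bigr)\le\Lambda
\end{equation}
for some $0<\Lambda<\infty$. We call this step \emph{localization}.

Put $T_tf=f\circ\varphi_t$ and $Bf(z)=\int\lambda^\sigma(z)\bigl(f(q,O^\sigma(q)p)-f(z)\bigr)\,\Xi(d\sigma)$. Under \eqref{eq:Lambda}, iterating Duhamel's formula gives
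\begin{equation}
\label{eq:dyson}
P_tf=\sum_{k\ge0}u_k(t),\qquad u_0(t)=T_tf,\qquad u_{k+1}(t)=\int_0^tT_\rho Bu_k(t-\rho)\,d\rho .
\end{equation}
The flow and the jump maps preserve Lebesgue measure. Hence $B$ has norm at most $2\Lambda$ on $L^r$, the series converges in $L^r$, and
\begin{equation}
\label{eq:Lr}
\|P_tf\|_r\le e^{2\Lambda t}\|f\|_r,\qquad 1\le r\le\infty.
\end{equation}
For a BPS with continuous $G$, the operator $B$ preserves continuity, because $\lambda$ vanishes wherever $\cR_{G}$ is discontinuous. In that case $P_tf$ is continuous for $f\in C_c(\Rdd)$.

\begin{example}
\label{ex:reflection}
Let $d\ge2$. Let the only jump be $p\mapsto-p$, with a bounded continuous intensity $a(q_2)\ge0$. This process satisfies the hypotheses of \cite[Lemma 5.1]{Hol}. Take $f\in C_c^\infty(\Rdd)$ equal to $p_1$ on a large ball. If $p=(1,0,\dots,0)$, then $q_2$ stays constant, so $P_tf(q,p)=e^{-2ta(q_2)}$ for $|q|\le1$. Thus $P_tf$ is no smoother than $a$. The argument in \cite{Hol} keeps the jump times fixed, which is justified when the intensity is constant.
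\end{example}

We write $W^{s,r}$ for the Sobolev--Slobodeckij spaces, with $H^s=W^{s,2}$. For $0<s<1$, the seminorm on $\R^N$ is given by
\[
[u]_{s,r}^r=\iint\frac{|u(z)-u(z')|^r}{|z-z'|^{N+sr}}\,dz\,dz',
\]
and $W^{s,\infty}$ is the H\"older space. We recall two standard facts for $0<s<1$ \cite[Sections 2.5.12 and 2.7.1]{Tri}. First, every $u\in W^{s,r}$ satisfies
\begin{equation}
\label{eq:nikolskii}
\|u(\cdot+\zeta)-u\|_r\le C|\zeta|^s,
\end{equation}
and every $u\in L^r$ satisfying \eqref{eq:nikolskii} lies in $W^{s',r}$ for $s'<s$. Second, a continuous $u\in L^r$ on the line or the circle which satisfies \eqref{eq:nikolskii} with $s>1/r$ is H\"older continuous of order $s-1/r$. Positive constants $c,C$ may change from line to line.

\section{A fractional Gr\"onwall inequality}
\label{sec:gronwall}

Let $\hat f(\xi,\eta)$ be the unitary Fourier transform of $f(q,p)$. For $\tau\ge0$ define
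\[
\|f\|_{s,\tau}^2=\int(1+\tau^2|\xi|^2+|\eta|^2)^s\,|\hat f(\xi,\eta)|^2\,d\xi\,d\eta .
\]
For $\tau>0$ this is an equivalent norm on $H^s(\Rdd)$. For $\tau=0$ it measures regularity in the velocity only: $\|f\|_{s,0}^2=\int\|f(q,\cdot)\|_{H^s}^2\,dq$. Orthogonal jumps respect this weaker norm.

\begin{lemma}[Jumps]
\label{lem:jumps}
If \eqref{eq:Lambda} holds and $0\le s\le1$, then $\|Bf\|_{s,0}\le2\Lambda\|f\|_{s,0}$.
\end{lemma}

\begin{proof}
Fix $\sigma$ and $q$. Composition with $O^\sigma(q)$ is an isometry of $H^s(\Rd)$. Multiplication by $\lambda^\sigma(q,\cdot)$ has norm at most $\Lambda$ on $L^2(\Rd)$ and on $H^1(\Rd)$, hence on $H^s(\Rd)$ by interpolation. Integrate over $\sigma$, square, and integrate over $q$.
\end{proof}

A jump may destroy all regularity in the position. Averaging over the jump time restores it, provided that $s<1/2$.

\begin{lemma}[Transport]
\label{lem:transport}
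Let $0\le s<1/2$ and $0<t\le\tau$. Then $\|T_tf\|_{s,\tau}\le\sqrt2\,\|f\|_{s,\tau}$, and for every measurable family $(g_\rho)$,
\[
\Bigl\|\int_0^tT_\rho g_\rho\,d\rho\Bigr\|_{s,\tau}\le\tau\sqrt{\frac5{1-2s}}\ \sup_{0\le\rho\le t}\|g_\rho\|_{s,0}.
\]
\end{lemma}

\begin{proof}
We have $\widehat{T_tf}(\xi,\eta)=\hat f(\xi,\eta-t\xi)$. The first claim follows from
\[
1+\tau^2|\xi|^2+|\eta+t\xi|^2\le3(1+\tau^2|\xi|^2+|\eta|^2).
\]
For the second, fix $(\xi,\eta)$ and put $a(\rho)=(1,\eta-\rho\xi)\in\R^{d+1}$ and $M=\max(|a(0)|,|a(t)|)$. Project $a(\rho)$ onto the direction of the endpoint of length $M$. The projection is affine in $\rho$, with endpoint values $M$ and $bM$ for some $b\in[-1,1]$. The mean of $|x|^{-2s}$ over $[b,1]$ is at most $2/(1-2s)$. Therefore
\[
\int_0^t|a(\rho)|^{-2s}\,d\rho\le\frac{2t}{1-2s}M^{-2s}.
\]
Since $t|\xi|\le2M$, we also have $1+\tau^2|\xi|^2+|\eta|^2\le5(\tau/t)^2M^2$. Note that $2t\cdot5^s(\tau/t)^{2s}\le5\tau$. The Cauchy--Schwarz inequality now gives
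\[
(1+\tau^2|\xi|^2+|\eta|^2)^s\Bigl|\int_0^t\hat g_\rho(\xi,\eta-\rho\xi)\,d\rho\Bigr|^2
\le\frac{5\tau}{1-2s}\int_0^t|a(\rho)|^{2s}\,|\hat g_\rho(\xi,\eta-\rho\xi)|^2\,d\rho .
\]
The integral of the right-hand side over $(\xi,\eta)$ is $\frac{5\tau}{1-2s}\int_0^t\|g_\rho\|_{s,0}^2\,d\rho$.
\end{proof}

\begin{theorem}[Gr\"onwall inequality in $H^s$]
\label{thm:gronwall}
Suppose that \eqref{eq:Lambda} holds. Let $0\le s<1/2$ and $\tau=\sqrt{1-2s}/(9\Lambda)$. Then for all $f\in H^s(\Rdd)$ and $t\ge0$,
\[
\|P_tf\|_{s,\tau}\le3\exp\Bigl(\frac{10\Lambda t}{\sqrt{1-2s}}\Bigr)\|f\|_{s,\tau}.
\]
\end{theorem}

\begin{proof}
Let $M_k=\sup_{t\le\tau}\|u_k(t)\|_{s,\tau}$, with $u_k$ as in \eqref{eq:dyson}. The two lemmas give $M_0\le\sqrt2\,\|f\|_{s,\tau}$ and $M_{k+1}\le\frac{2\sqrt5}9M_k\le\frac12M_k$. Hence $P_t$ has norm at most $3$ for $t\le\tau$. By the semigroup property its norm is at most $3^{1+t/\tau}$ for all $t$, and $9\log3<10$.
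\end{proof}

The constants depend on the dimension only through $\Lambda$.

\begin{corollary}
\label{cor:positive}
Under Assumption~\ref{ass}, $P_t$ maps compactly supported functions in $H^s$ into $H^s$ for $0\le s<1/2$. If $f\in C_c^\infty(\Rdd)$, then $P_tf\in W^{s,r}(\Rdd)$ for $2\le r<\infty$ and $0<s<1/r$.
\end{corollary}

\begin{proof}
The first claim follows by localization. The second follows from the first and the inequality $[u]_{s,r}^r\le(2\|u\|_\infty)^{r-2}[u]_{sr/2,2}^2$.
\end{proof}

\section{Amplification by bounces}
\label{sec:bounces}

Let $d\ge2$ and write $(x,y)=(q_1,q_2)$ and $(v,w)=(p_1,p_2)$. In both of our examples the particle oscillates rapidly in the $x$-direction, and each bounce enlarges a very small transversal velocity $w$.

Fix $0<\beta\le1$. We call a state \emph{regular} if $G(q)=(\sgn(x)|x|^\beta,G_2,0,\dots,0)$ and
\[
xv>0,\qquad 1\le v^2+w^2\le9,\qquad |w|\le|v|/2,\qquad \kappa:=|G_2|/|x|^\beta\le1/2 .
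\]

\begin{lemma}
\label{lem:bounce}
At a regular state, $\lambda\ge|x|^\beta/2$. A bounce there changes only $(v,w)$, and the new values satisfy $xv'<0$ and $\kappa\le|w'-w|\le8\kappa$.
\end{lemma}

\begin{proof}
We have $\frac34|x|^\beta|v|\le\lambda\le\frac54|x|^\beta|v|$ and $|x|^{2\beta}\le|G|^2\le\frac54|x|^{2\beta}$. Since $p'-p=-2\lambda G/|G|^2$, it follows that $\frac65|v|\le|v'-v|\le\frac52|v|$ and $|w'-w|=\kappa|v'-v|$. The sign of $v'-v$ is opposite to that of $x$. Now use $2/\sqrt5\le|v|\le3$.
\end{proof}

Given $h>0$ and a state with $xv\le0$ and $v\ne0$, its \emph{window} is the set of times at which the free path satisfies $h\le x\sgn(v)\le2h$. The window has length $h/|v|$ and ends after time $(|x|+2h)/|v|$. This time is at most $5h$ if $|x|\le2h$ and $|v|\ge4/5$. We will prescribe one bounce in each window.

\begin{lemma}
\label{lem:rule}
Fix a BPS, a time $t>0$ and a compact set of starting points. There is $c>0$ with the following property. Consider a measurable rule which, at time $0$ and after each bounce, either stops or prescribes a set of later times in $[0,t]$ for the next bounce. Suppose that the rule stops after at most $n$ bounces. Suppose also that the integral of $\lambda$ along the free path over each prescribed set is at least $b\in(0,1]$. Then, with probability at least $cb^n$, the process bounces as prescribed and makes no other jump in $[0,t]$.
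\end{lemma}

\begin{proof}
These paths stay in a fixed compact set, on which $\lambda+\lref\le C$. On the event in question, the density of the bounce times is the product of the values of $\lambda$ at the bounces and a survival factor which is at least $e^{-Ct}$. Integrate out the bounce times, beginning with the last.
\end{proof}

\section{Optimality of the Sobolev exponent}
\label{sec:main}

Let $\eps_j=\exp(-j^{20})$. For $j\ge10$ define
\[
\phi_j(y)=\bigl(1-j^2\dist(y/\eps_j,\mathbb Z)\bigr)_+,\qquad
a_j=\begin{cases}0&\text{if $j-1$ is a factorial},\\ j^2\eps_{j-1}&\text{otherwise}.\end{cases}
\]
Let $V(x)=x^2/2$ for $|x|\le1$ and $V(x)=|x|-1/2$ otherwise. Our potential is
\begin{equation}
\label{eq:U}
U(q)=V(x)+\Psi(y)+\sum_{i=2}^dV\bigl((|q_i|-5)_+\bigr),\qquad \Psi(y)=\int_0^y\sum_{j\ge10}a_j\phi_j .
\end{equation}
Since $0\le\Psi'\le1/2$, the product density $e^{-U}$ is integrable and $\nabla U$ is bounded. The $\beta$-H\"older seminorm of $\Psi'$ is at most $\sum_ja_j(j^2/\eps_j)^\beta$, which is finite for every $\beta<1$. So $\nabla U$ is H\"older continuous of every order below one.

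A particle with $|w|$ somewhat larger than $\eps_j$ crosses a full period of $\phi_j$. A bounce on one of the bumps then makes $|w|$ somewhat larger than $\eps_{j-1}$, and the step can be repeated. On the other hand, no bump is visible from the compact set
\[
E=\{y\in[0,1]:\dist(y/\eps_j,\mathbb Z)\ge2j^{-2}\text{ for all }j\ge10\}.
\]
This set has measure at least $1-\sum_{j\ge10}5j^{-2}>0$, and
\begin{equation}
\label{eq:E}
\dist(y,E)\le\eps_j/j^2\quad\Longrightarrow\quad\phi_i(y)=0\ \text{ for }10\le i\le j.
\end{equation}

Throughout this section, $P_t$ belongs to the BPS for \eqref{eq:U}. We fix $t>0$ and $\lref\ge0$, and constants may depend on them and on $d$. Put $t_0=\min(t,1)$ and
\[
A=\bigl\{z:\ -\tfrac{t_0}4\le x\le-\tfrac{t_0}8,\ \ y\in E,\ \ \tfrac32\le v\le2,\ \ w=0,\ \ |q_i|,|p_i|\le1\text{ for }i\ge3\bigr\}.
\]
Integrals over $A$ refer to Lebesgue measure on the hyperplane $\{w=0\}$, so that $|A|>0$. For large $m$ set
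\[
n=m!,\qquad k=(m-1)!+2,\qquad \delta_n=n^2\eps_n,\qquad A_n=\{z:\dist(z,A)\le4\delta_n,\ w\ge\delta_n\}.
\]
Then $a_j\ne0$ for $k\le j\le n$, while $a_{n+1}=0$. Since $k-1\ge\sqrt n$, we have
\begin{equation}
\label{eq:scales}
\eps_{k-1}\le\exp(-n^{10}),\qquad \eps_j/\eps_{j-1}\le\exp(-j^{19})\le\exp(-n^9)\quad\text{for }j\ge k.
\end{equation}

\begin{lemma}[Cascade]
\label{lem:cascade}
For all large $m$, all $z\in A_n$ and all $k\le l\le n$,
\[
\mathbb P_z\bigl(n^2\eps_{l-1}\le|w_t|\le n^4\eps_{l-1}\bigr)\ge c\,n^{-5(n-l+1)}.
\]
\end{lemma}

\begin{proof}
We use Section~\ref{sec:bounces} with $\beta=1$ and $h=t_0/(10n)$, and prescribe one bounce in each of the steps $j=n,n-1,\dots,l$. We show by induction that at the beginning of step $j$,
\begin{equation}
\label{eq:induction}
xv<0,\qquad |w|\ge n^2\eps_j,\qquad |w|\le n^4\eps_j\ \text{ along the whole path so far}.
\end{equation}
For $j=n$ this holds because $z\in A_n$.

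Along the induction, $v^2+w^2$ is conserved and $w$ is very small, so $1\le|v|\le3$. The first window ends before time $t_0/2$ and each later step takes at most $5h$. All steps therefore end before time $t_0\le1$. During them $|x|\le1$ and $|q_i|\le5$ for $i\ge2$, so that $G=(x,\Psi'(y),0,\dots,0)$.

Assume \eqref{eq:induction}. During step $j$, \eqref{eq:scales} gives
\[
\dist(y,E)\le4\delta_n+n^4\eps_j\le\eps_{j-1}/(j-1)^2 .
\]
By \eqref{eq:E}, this implies $a_j\phi_j(y)\le\Psi'(y)\le\sum_{i\ge j}a_i\le2a_j$.

Prescribe those times in the window at which $\phi_j(y)\ge1/2$. Within the window, $y$ moves at constant speed through an interval of length at least $n^2\eps_jh/3\ge\eps_j$. At least half of this interval consists of full periods of $\phi_j$, and $\phi_j\ge1/2$ on a fraction $j^{-2}$ of each period. So the prescribed set has measure at least $h/(6n^2)$. Since $n\le j^2\le n^2$, at the prescribed times
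\[
2n^2\eps_{j-1}\le\frac{a_j}{4h}\le\kappa\le\frac{2a_j}h\le\frac{20n^3}{t_0}\eps_{j-1}.
\]
The corresponding states are regular by \eqref{eq:scales}. Lemma~\ref{lem:bounce} gives $xv'<0$ and
\[
n^2\eps_{j-1}\le\kappa-|w|\le|w'|\le8\kappa+|w|\le n^4\eps_{j-1}.
\]
This is \eqref{eq:induction} for $j-1$. The integral of $\lambda$ over each prescribed set is at least $h^2/(12n^2)\ge n^{-5}$, so Lemma~\ref{lem:rule} applies with $b=n^{-5}$.
\end{proof}

A process started in $A$ can leave $\{w=0\}$ only through a refreshment. The next lemma shows that it then has a bounded density on average.

\begin{lemma}
\label{lem:refresh}
Let $K\subset\Rdd$ be compact. There is $C$ such that $\int_AP_tf\le C\|f\|_1$ for all bounded Borel functions $f\ge0$ which are supported in $K$ and vanish on $\{w=0\}$.
\end{lemma}

\begin{proof}
On $\Gamma=\{w=0,\ y\in E\}$ we have $G_2=0$. Until the first refreshment, a process started in $A$ thus stays in $\Gamma$ with constant $y$. The remaining coordinates form a BPS in dimension $d-1$ whose field does not depend on $y$. Let $P'_\rho$ be this semigroup on $\Gamma$, without refreshments. Let $\Pi g(q,p)$ be the mean of $g(q,\cdot)$ over the sphere of radius $|p|$. Conditioning on the first refreshment gives, on $A$,
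\[
P_tf=\int_0^t\lref e^{-\lref\rho}P'_\rho g_\rho\,d\rho,\qquad g_\rho=\mathbf 1_{\{|p|\ge1\}}\Pi P_{t-\rho}f .
\]
The functions $g_\rho$ are supported in a fixed compact set. By localization and \eqref{eq:Lr} in dimension $d-1$, we get $\int_AP'_\rho g_\rho\le C\int_\Gamma g_\rho$. As $g_\rho$ is radial in $p$ and vanishes for $|p|<1$, polar coordinates give
\[
\int_\Gamma g_\rho\le C\int_{\Rdd}g_\rho\le C\|P_{t-\rho}f\|_1\le C\|f\|_1. \qedhere
\]
\end{proof}

Together, the lemmas show that $P_tf$ can fail to be H\"older continuous even after averaging over a subset of a hyperplane of positive measure.

\begin{proposition}
\label{prop:average}
Let $\Theta_n:A\to A_n$ be measurable maps, defined for all large $n=m!$. There is $f\in C_c^\infty(\Rdd)$ such that
\[
\limsup_{m\to\infty}\ \delta_n^{-\gamma}\Bigl|\int_A\bigl((P_tf)\circ\Theta_n-P_tf\bigr)\Bigr|=\infty\qquad\text{for every }\gamma>0.
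\]
\end{proposition}

\begin{proof}
Denote the integral by $\Phi_n(f)$. Choose $\chi\in C_c^\infty(\Rdd;[0,1])$ equal to $1$ at all states which can be reached within time $t$ from the $1$-neighbourhood of $A$. Let $K$ be its support. Choose $\psi\in C^\infty(\R;[0,1])$ equal to $0$ on $[-\frac12,\frac12]$ and to $1$ outside $(-1,1)$. With $\eps=\eps_{k-1}$, put
\[
f_n(z)=\chi(z)\,\psi(w/\eps)\,\bigl(1-\psi(w/(2n^4\eps))\bigr).
\]
Then $f_n=\chi$ for $\eps\le|w|\le n^4\eps$, and $\|f_n\|_1\le Cn^4\eps$. Lemma~\ref{lem:cascade} with $l=k$, Lemma~\ref{lem:refresh} and \eqref{eq:scales} give
\[
\Phi_n(f_n)\ge cn^{-5n}-Cn^4\eps\ge\tfrac c2\,n^{-5n}.
\]
Moreover $\|f_n\|_{C^N}\le C_N\eps^{-N}$ for every $N$. Now $\log(1/\delta_n)\sim n^{20}$, whereas $n\log n$ and $\log(1/\eps)=(k-1)^{20}$ are $o(n^{20})$. Hence
\[
\delta_n^{-\gamma}\Phi_n(f_n)/\|f_n\|_{C^N}\to\infty\qquad\text{for all $N$ and all $\gamma>0$}.
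\]
So the continuous functionals $\delta_n^{-\gamma}\Phi_n$ are not equicontinuous on the Fr\'echet space of smooth functions supported in $K$. By the Banach--Steinhaus theorem, the functions $f$ at which they are bounded form a meagre set. Take $f$ outside the union of these sets over $\gamma=1,\frac12,\frac13,\dots$
\end{proof}

\begin{theorem}
\label{thm:main}
Let $d\ge2$ and $t>0$. Consider the BPS for the potential \eqref{eq:U}, whose gradient is H\"older continuous of every order below one.
\begin{enumerate}
\item For every $\lref\ge0$ there is $f\in C_c^\infty(\Rdd)$ such that $P_tf\notin W^{s,r}(\Rdd)$ for all $1<r\le\infty$ and all $s>1/r$.
\item If $\lref=0$, there is a compactly supported $f\in H^{1/2}(\Rdd)$ with $P_tf\notin H^{1/2}(\Rdd)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mathbf e\in\Rdd$ be the unit vector in the $w$-direction, and put $F_f(w)=\int_AP_tf(\zeta+w\mathbf e)\,d\zeta$.

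\emph{Smooth data.} Take $f$ from Proposition~\ref{prop:average} with $\Theta_n\zeta=\zeta+\delta_n\mathbf e$. Then $F_f$ is continuous, but not H\"older continuous of any order. Suppose that $P_tf\in W^{s,r}$, where we may assume $1/r<s<1$. Then $P_tf$ satisfies \eqref{eq:nikolskii}, and by H\"older's inequality so does $F_f$. This makes $F_f$ H\"older continuous, a contradiction.

\emph{The endpoint.} Let $L=\log(\eps_{n-1}/\eps_n)\ge n^{19}$. With $\chi$ as in the previous proof, define
\[
\psi_n(w)=\min\bigl(1,\,L^{-1}(\log(\eps_{n-1}/|w|))_+\bigr),\qquad g_n(z)=\chi(z)\psi_n(w).
\]
The radial extension of $\psi_n$ to the plane has squared $H^1$ norm at most $2\pi/L+\pi\eps_{n-1}^2$. By the trace theorem,
\begin{equation}
\label{eq:small}
\|g_n\|_{H^{1/2}(\Rdd)}^2\le C\|\psi_n\|_{H^{1/2}(\R)}^2\le Cn^{-19}.
\end{equation}
Since $\psi_n=0$ for $|w|\ge\eps_{n-1}$, Lemma~\ref{lem:cascade} with $l=n$ yields
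\begin{equation}
\label{eq:upper}
F_{g_n}(w)\le|A|(1-cn^{-5})\qquad\text{for }\delta_n\le w\le2\delta_n.
\end{equation}

Next let $b_n=\eps_n/n^3$, and start the process in $A+w\mathbf e$ with $0\le w\le b_n$. Let $T$ be the first time $\rho$ at which $|w_\rho|>2b_n$. Up to time $\min(T,t)$ we have $\dist(y,E)\le2b_nt\le\eps_n/n^2$. By \eqref{eq:E} and $a_{n+1}=0$, this gives $|G_2|\le\sum_{i\ge n+2}a_i\le Cn^2\eps_{n+1}$. The bounce intensity times the size of the resulting jump of $w$ is
\[
2\lambda^2|G_2|/|G|^2\le2|p|^2|G_2|.
\]
So the expected total variation of $w$ on $[0,\min(T,t)]$ is at most $Cn^2\eps_{n+1}$. By Markov's inequality, $\mathbb P(T\le t)\le Cn^2\eps_{n+1}/b_n=o(n^{-5})$. On $\{T>t\}$ we have $g_n(Z_t)=1$. Therefore
\begin{equation}
\label{eq:lower}
F_{g_n}(w)\ge|A|(1-o(n^{-5}))\qquad\text{uniformly for }0\le w\le b_n.
\end{equation}

Restrict the double integral in the seminorm of $F_{g_n}$ to $[0,b_n]\times[\delta_n,2\delta_n]$. By the Cauchy--Schwarz inequality on $A$, \eqref{eq:upper} and \eqref{eq:lower},
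\[
\|P_tg_n\|_{H^{1/2}}^2\ge c\,[F_{g_n}]_{1/2,2}^2\ge c\,n^{-10}\,b_n/\delta_n=c\,n^{-15}.
\]
In view of \eqref{eq:small}, $P_t$ is not a bounded map from $\{f\in H^{1/2}:\operatorname{supp}f\subset K\}$ to $H^{1/2}$. It is bounded from this space to $L^2$, so the claim follows from the closed graph theorem.
\end{proof}

We do not know whether $P_tf\in W^{1/r,r}$ can fail for smooth $f$ and $2\le r<\infty$. The potential \eqref{eq:U} is not convex, and we also leave open the Sobolev threshold for log-concave targets when $r<\infty$.

\section{The modulus of continuity}
\label{sec:modulus}

We now make the case $r=\infty$ quantitative. In this section $\lref=0$ and $t>0$ is fixed. For small $\delta>0$ and $0<\beta<1$, write
\[
\ell=\log\log(1/\delta),\qquad c_\beta=\frac{1+\beta}{\log(1/\beta)} .
\]

\subsection{H\"older continuous gradients}

Each bounce can multiply the H\"older exponent by $\beta$, but many bounces are unlikely.

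\begin{theorem}
\label{thm:upper}
Let $\lref=0$, and let $f$ be Lipschitz with compact support. If $G$ is locally Lipschitz, then $P_tf$ is Lipschitz. If $G$ is locally $\beta$-H\"older with $0<\beta<1$, then as $\delta\to0$,
\[
\sup_{|z-z'|\le\delta}|P_tf(z)-P_tf(z')|\le\exp\bigl(-(c_\beta+o(1))\,\ell\log\ell\bigr).
\]
\end{theorem}

\begin{proof}
We treat the Lipschitz case as $\beta=1$. After multiplying $G$ by a cutoff, we may assume that it is bounded and globally $\beta$-H\"older. Choose $R$ such that $f$, and hence $P_tf$, vanishes for $|p|\ge R-1$. It suffices to work on the invariant set $\{|p|\le R\}$. There we define, for $0<\gamma\le1$,
\[
\|g\|_{(\gamma)}=\sup|g|+\sup_{0<|z-z'|\le1}\frac{|g(z)-g(z')|}{|z-z'|^\gamma}.
\]
These norms are submultiplicative and increase with $\gamma$. For $\rho\le t$, the operators $T_\rho$ are bounded in them, uniformly in $\gamma$.

Let $Jg(z)=\lambda(z)g(q,\cR_{G(q)}p)$. If $|z-z'|=\delta\le1$, then by \eqref{eq:reflection},
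\[
|Jg(z)-Jg(z')|\le C\|g\|_{(\gamma)}\bigl(\delta^\beta+\delta^\gamma+|G(q)|\,\|\cR_{G(q)}-\cR_{G(q')}\|^\gamma\bigr)\le C\|g\|_{(\gamma)}\delta^{\beta\gamma}.
\]
Thus $\|Jg\|_{(\beta\gamma)}\le C\|g\|_{(\gamma)}$, with $C$ independent of $\gamma$. The survival probability $\mu_\rho=\exp(-\int_0^\rho T_{\rho'}\lambda\,d\rho')$ satisfies $\|\mu_\rho\|_{(\beta)}\le C$ for $\rho\le t$.

Let $N_t$ count the bounces and put $g_k(t)(z)=\mathbb E_z[f(Z_t);N_t=k]$. Then
\[
g_0(t)=\mu_tT_tf,\qquad g_{k+1}(t)=\int_0^t\mu_\rho\,T_\rho Jg_k(t-\rho)\,d\rho .
\]
By induction, $\|g_k(\rho)\|_{(\beta^{k+1})}\le C^{k+1}\rho^k/k!$ for $\rho\le t$. For $\beta=1$, summing over $k$ proves the first claim.

Let $\beta<1$. Immediately after a bounce we have $\langle G,p\rangle\le0$, so $\lambda\le C\rho^\beta$ after a further free flight of duration $\rho$. By Dirichlet's integral, uniformly in the starting point,
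\[
\mathbb P_z(N_t\ge n+1)\le\int_{\rho_1+\dots+\rho_n\le t}\ \prod_{i=1}^nC\rho_i^\beta\,d\rho_i=\frac{\bigl(C\,\Gamma(1+\beta)\,t^{1+\beta}\bigr)^n}{\Gamma(1+(1+\beta)n)}.
\]
Splitting $P_tf=\sum_kg_k(t)$ at $k=n$, we find for $|z-z'|\le\delta\le1$ that
\[
|P_tf(z)-P_tf(z')|\le C\delta^{\beta^n}+\exp\bigl(-(1+\beta+o(1))\,n\log n\bigr).
\]
Choose $n=\lfloor(\ell-2\log\ell)/\log(1/\beta)\rfloor$. Then $\delta^{\beta^n}\le e^{-\ell^2}$ and $(1+\beta)n\log n\sim c_\beta\,\ell\log\ell$.
\end{proof}

\subsection{A log-concave target}

The bound is attained by a product of generalized Gaussian distributions.

\begin{theorem}
\label{thm:lower}
Let $d\ge2$, $0<\beta<1$, $\lref=0$ and $U(q)=\sum_i|q_i|^{1+\beta}/(1+\beta)$. Let $f\in C_c^\infty(\Rdd)$ be equal to $p_2^2$ on $\{|q|\le t,\ |p|\le1\}$, and let $z_\delta=(0,(\cos\delta,\sin\delta,0,\dots,0))$. Then as $\delta\downarrow0$,
\[
P_tf(z_\delta)-P_tf(z_0)=\exp\bigl(-(c_\beta+o(1))\,\ell\log\ell\bigr).
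\]
In particular, $P_tf$ is not H\"older continuous of any order.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. A process started at $z_0$ keeps $y=w=0$, so $P_tf(z_0)=0$. A process started at $z_\delta$ keeps $q_i=p_i=0$ for $i\ge3$, and $v^2+w^2=1$.

Let $n=\lceil\ell/\log(1/\beta)\rceil$ and $h=t/(5n)$. Our rule stops as soon as $|w|>e^{-n}$. Otherwise it prescribes those times in the window at which $|y|\ge|w|h/4$. The window has length at least $h$, and the excluded times form an interval of length at most $h/2$. Each step takes at most $5h$, so the first $n$ steps fit into $[0,t]$.

During these steps $|y|\le te^{-n}$. At the prescribed times, $\kappa=(|y|/|x|)^\beta$ therefore satisfies
\[
|w|^\beta/8\le\kappa\le(5ne^{-n})^\beta .
\]
For small $\delta$ these states are regular, and Lemma~\ref{lem:bounce} gives $|w'|\ge\kappa-|w|\ge|w|^\beta/16$. Let $L_i$ be the value of $\log(1/|w|)$ after $i$ bounces. Then $L_0\le2e^\ell$ and $L_{i+1}\le\beta L_i+\log16$. Unless the rule has stopped earlier,
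\[
L_n\le2+\frac{\log16}{1-\beta}<n .
\]
So it stops after at most $n$ bounces. Lemma~\ref{lem:rule} with $b=h^{1+\beta}/4$ gives
\[
P_tf(z_\delta)\ge c\,e^{-2n}\bigl(h^{1+\beta}/4\bigr)^n=\exp\bigl(-(1+\beta+o(1))\,n\log n\bigr). \qedhere
\]
\end{proof}

\section{Applications}
\label{sec:app}

\subsection{Inexact gradients}

Suppose that the sampler is run with an approximation $\tilde G$ of $G$. The two bounce kernels are then typically mutually singular, so comparisons in total variation as in \cite{DGM} do not give a small error. Theorem~\ref{thm:gronwall} gives a weak error bound without any continuity of the fields.

\begin{corollary}
\label{cor:stability}
Let $K\subset\Rdd$ be compact, $t,M>0$, $\lref\ge0$ and $0<s<1/2$. There are a ball $\Omega\subset\Rd$, depending only on $K$ and $t$, and a constant $C$ with the following property. Let $P_t$ and $\tilde P_t$ belong to the BPS with fields $G$ and $\tilde G$, both bounded by $M$ on $\Omega$. Then for all $f\in H^s$ supported in $K$,
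\[
\|P_tf-\tilde P_tf\|_2\le C\|G-\tilde G\|_{L^\infty(\Omega)}^s\|f\|_{H^s},\qquad
\|P_tf-\tilde P_tf\|_1\le C\|G-\tilde G\|_{L^1(\Omega)}^s\|f\|_{H^s}.
\]
\end{corollary}

\begin{proof}
Localize with $K'=\Omega\times\{|p|\le R\}$, setting both fields to zero outside $\Omega$. Then \eqref{eq:Lambda} holds with a constant independent of the fields. Fix $q$ and abbreviate the two reflections by $\cR$ and $\tilde\cR$. For $u\in H^s(\Rd)$ supported in $\{|p|\le R\}$,
\[
(B-\tilde B)u=(\lambda-\tilde\lambda)(u\circ\tilde\cR-u)+\lambda\,(u\circ\cR-u\circ\tilde\cR).
\]
The first term has $L^2$ norm at most $2R|G-\tilde G|\|u\|_2$. The same holds for the second if $G$ or $\tilde G$ vanishes at $q$. Otherwise $\cR\tilde\cR$ is a planar rotation by an angle $\theta\le\frac\pi2\|\cR-\tilde\cR\|$. For every $g\in H^1(\Rd)$, the norm of $g\circ\cR-g\circ\tilde\cR$ in $L^2(|p|\le R)$ is at most $2\|g\|_2$ and at most $R\theta\|\nabla g\|_2$. By interpolation it is at most $C\theta^s\|g\|_{H^s}$. With \eqref{eq:reflection}, we obtain in all cases
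\[
\|(B-\tilde B)u\|_{L^2(dp)}\le C|G(q)-\tilde G(q)|^s\|u\|_{H^s}.
\]
Apply this to $u=P_\rho f(q,\cdot)$ and integrate over $q\in\Omega$. This gives
\[
\|(B-\tilde B)P_\rho f\|_2\le C\|G-\tilde G\|_{L^\infty(\Omega)}^s\|P_\rho f\|_{s,0}.
\]
By the Cauchy--Schwarz inequality and $2s<1$, it also gives
\[
\|(B-\tilde B)P_\rho f\|_1\le C\|G-\tilde G\|_{L^1(\Omega)}^s\|P_\rho f\|_{s,0}.
\]
Insert these bounds into $P_tf-\tilde P_tf=\int_0^t\tilde P_{t-\rho}(B-\tilde B)P_\rho f\,d\rho$, and use \eqref{eq:Lr} and Theorem~\ref{thm:gronwall}.
\end{proof}

For example, the gradient of a convex $U:\Rd\to\R$ has locally bounded variation. Mollifying $U$ at scale $\eps$ therefore changes $\mathbb E[f(Z_t)]$ by $O(\eps^s)$ for every $s<1/2$, if $f\in C_c^\infty$ and $Z_0$ has a bounded density.

A small rotation of the target shows that the exponent in the $L^2$ bound is optimal. Let $O_\theta$ be the rotation by $\theta$ in the first two coordinates, acting on $q$ and $p$ simultaneously. Let $P_t^\theta$ belong to the potential $U^\theta=U\circ O_\theta$. Then
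\begin{equation}
\label{eq:rotation}
P_t^\theta(f\circ O_\theta)=(P_tf)\circ O_\theta .
\end{equation}

\begin{corollary}
Let $d\ge2$, $t>0$, $\lref\ge0$, and let $U$ be given by \eqref{eq:U}. There is $f\in C_c^\infty(\Rdd)$ for which the bound
\[
\|P_tf-P_t^\theta f\|_2\le C\|\nabla U-\nabla U^\theta\|_{L^\infty(\Omega)}^s\qquad\text{for all small }\theta
\]
is false for every $s>1/2$, every ball $\Omega$ and every $C$.
\end{corollary}

\begin{proof}
For large $m$, the rotation $\Theta_n=O_{\delta_n}$ maps $A$ into $A_n$. Take $f$ from Proposition~\ref{prop:average} and put $u=P_tf$. We have $\|f\circ O_\theta-f\|_2\le C|\theta|$, and $\|\nabla U-\nabla U^\theta\|_{L^\infty(\Omega)}\le C_\beta|\theta|^\beta$ for all $\beta<1$. If the bound held, \eqref{eq:rotation} and \eqref{eq:Lr} would give $\|u\circ O_\theta-u\|_2\le C|\theta|^{s'}$ for some $s'\in(1/2,1)$.

The map $(\zeta,\theta)\mapsto O_\theta\zeta$ is injective on $A\times(-\pi,\pi]$ and has Jacobian $v\ge1$. So the continuous function $\theta\mapsto\int_Au(O_\theta\zeta)\,d\zeta$ would satisfy \eqref{eq:nikolskii} on the circle, with $r=2$ and exponent $s'$. It would then be H\"older continuous, contrary to the choice of $f$.
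\end{proof}

From a fixed starting point, no polynomial error bound holds in general. In the setting of Theorem~\ref{thm:lower}, rotating by $\delta$ changes the gradient locally by $O(\delta^\beta)$. By \eqref{eq:rotation}, it changes $P_tf(z_0)$ by $P_tf(z_\delta)+O(\delta)$, which decays more slowly than every power of $1/\log(1/\delta)$.

\subsection{Gaussian refreshments}

Finally, we consider the refreshments used in \cite{Hol}, namely $p\mapsto\alpha p+\sqrt{1-\alpha^2}\,X$ with $X\sim\mathcal N(0,I_d)$ and $0<\alpha<1$. They do not preserve the speed, but for bounded gradients the threshold is the same.

\begin{corollary}
Replace the refreshments in Definition~\ref{def:bps} by these Gaussian ones, and let $t>0$. If $G$ is bounded and $f\in C_c^\infty(\Rdd)$, then $P_tf\in W^{s,r}_{\mathrm{loc}}$ for $2\le r<\infty$ and $0<s<1/r$. For $d\ge2$ and the potential \eqref{eq:U}, there is $f\in C_c^\infty(\Rdd)$ with $P_tf\notin W^{s,r}_{\mathrm{loc}}$ for all $1<r\le\infty$ and $s>1/r$.
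\end{corollary}

\begin{proof}
For $R\ge1$, define $P_t^R$ by multiplying the bounce intensity by $\min(1,(R+1-|p|)_+)$. The speed never exceeds the maximum of $|p_0|$ and the numbers $|X_i|/(1-\alpha)$, where the $X_i$ are the Gaussian vectors drawn so far. Hence
\begin{equation}
\label{eq:truncation}
|P_tf-P_t^Rf|\le Ce^{-cR^2}\|f\|_\infty\qquad\text{on }\{|p|\le R\}.
\end{equation}
The refreshment operator $Q$ is a dilation in $p$ composed with an average of translations. It is thus bounded on $L^r$ and for $\|\cdot\|_{s,0}$, and the operator $B$ of the truncated process has norm at most $CR$ in these spaces. The proofs of \eqref{eq:Lr} and Theorem~\ref{thm:gronwall} show that $P_\rho^R$, for $\rho\le t$, has norm at most $e^{CR}$ on $L^1$ and on $H^s$, $s<1/2$.

A translation of length $\delta$ therefore changes $P_tf$ locally in $L^2$ by at most $Ce^{CR}\delta^s+Ce^{-cR^2}$. For $R=(\log(1/\delta))^{2/3}$ this is $\delta^{s-o(1)}$. So $P_tf\in H^s_{\mathrm{loc}}$ for all $s<1/2$, and the first claim follows as in Corollary~\ref{cor:positive}.

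For the potential \eqref{eq:U}, $P_tf$ is continuous by \eqref{eq:truncation}. Lemma~\ref{lem:cascade} uses only paths without refreshments, so it remains true, and we keep the same cutoff $\chi$. In the proof of Lemma~\ref{lem:refresh}, take for $g_\rho$ the restriction of $QP^R_{t-\rho}f$ to a compact set containing all such paths from $A$. Replace the polar coordinates by the bound $Qg(q,p)\le C\int g(q,p')\,dp'$ for $g\ge0$. For large $R$ this gives $\int_AP_t^Rf\le e^{CR}\|f\|_1$. Taking $R=n$, the functions $f_n$ of Proposition~\ref{prop:average} satisfy
\[
\int_AP_tf_n\le e^{Cn}n^4\eps_{k-1}+Ce^{-cn^2}=o(n^{-5n}).
\]
So that proposition remains true. The first part of the proof of Theorem~\ref{thm:main}, applied to $\chi P_tf$, gives the second claim.
\end{proof}

\end{document}
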